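\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title{\textbf{No-trade stable matchings beyond the isolated case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenique and Galichon showed that, in a marriage market with strict preferences, one cardinal representation makes all isolated stable matchings immune to transfers. They asked whether isolation can be dropped. We show that it cannot, and characterize the families of stable matchings that can be made immune together. We then give two positive results that need no isolation. Some representation makes every stable matching stable in the assignment game. And if each agent has at most $d\ge2$ stable partners, and only a fraction $\theta$ of a transfer reaches its recipient, then some representation makes all stable matchings immune to transfers whenever $\theta^2+(d-2)\theta<1$. This threshold is sharp for every $d\ge3$. For markets with $n$ agents on each side, the worst-case threshold is of order $1/n$.
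\end{abstract}

\section{Introduction}

We study how much of the set of stable matchings can survive the introduction of money. A clearinghouse that works with rank-order lists selects a matching that no pair wishes to abandon. Once side payments are possible, an agent may be able to buy the consent of a partner who would otherwise refuse. Whether this happens depends on the intensity of preferences, which the lists do not reveal. It is natural to ask whether some intensities, consistent with the lists, protect all the stable matchings at once.

\citet{EG} call a matching \emph{no-trade stable} if it is stable when transfers are available, without any transfer being made. They prove that each stable matching is no-trade stable for some cardinal representation of preferences. They also prove that a single representation works for all \emph{isolated} stable matchings, those that share no couple with any other stable matching. They leave open whether isolation is needed.

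The hypothesis cannot be dropped: there is a counterexample with three men and three women. Theorem~\ref{thm:char} gives a necessary and sufficient condition for an arbitrary family of stable matchings to be no-trade stable under one representation. The condition consists of a local form of isolation and a system of linear inequalities with at most one unknown per man. For the family of all stable matchings it can be tested in polynomial time. The inequalities are an essential part of the answer, since they can reproduce any system of strict homogeneous integer inequalities in positive variables (Proposition~\ref{prop:universal}).

We then ask what is true in every market. Theorem~\ref{thm:TU} strengthens the theorem of Echenique and Galichon. The representation that makes the isolated matchings no-trade stable can be chosen so that all the other stable matchings are also stable with transfers, although they may need payments to support them.

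Our main quantitative result concerns transfers that are taxed. Suppose that no agent has more than $d\ge2$ stable partners, and that a fraction $\theta$ of each payment reaches its recipient. Then one representation protects all stable matchings, with no payments made, as soon as
\[
\theta<\theta_d=\frac{\sqrt{(d-2)^2+4}-(d-2)}{2}.
\]
For $d=2$ no tax is needed. For every $d\ge3$ the constant $\theta_d$ is the best possible (Theorem~\ref{thm:tax}). Thus, with three stable partners per agent, a tax of $39\%$ always suffices and a tax of $38\%$ does not. In terms of the number $n$ of men, the worst-case threshold is of order $1/n$ (Theorem~\ref{thm:size}).

The two underlying models are those of \citet{GS} and \citet{SS}. The closest work is \citet[Section~4.1]{EG}, and we know of no earlier answer to their question. We borrow two devices from their proof: utilities that count stable matchings, and a way of extending utilities from stable partners to all partners. Taxes as a bridge between the two models are studied by \citet{DGJK}. The taxed stability condition that we use is the case $p=0$ of the $(p,q)$-stability of \citet{Wol}. Both papers treat utilities as given, whereas we choose them to fit an ordinal profile. Our examples join small markets by inserting pairs into preference lists, a technique familiar from \citet{IL} and \citet{GI}.

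\section{The Marriage Problem}

\subsection{The model}

There is a set $M$ of $n$ men and a set $W$ of $n$ women. A preference profile $P$ gives each agent $a$ a strict ranking $>_a$ of the whole opposite side. A \emph{matching} $\sigma$ pairs off all the agents, and $\sigma(a)$ is the partner of $a$.

A \emph{representation} of $P$ is a pair $(U,V)$ of utility functions that induce these rankings. Man $i$ obtains $U(i,j)$ from woman $j$, and she obtains $V(i,j)$ from him. To treat both sides alike we write
\[
U_i(j)=U(i,j),\qquad U_j(i)=V(i,j),\qquad u_\sigma(a)=U_a(\sigma(a)).
\]

\subsection{Solution concepts}

A man and a woman \emph{block} a matching if each strictly prefers the other to his or her partner. A matching that is not blocked is \emph{NTU stable}, or just \emph{stable}, and $S(P)$ is the set of such matchings. Two agents are \emph{stable partners} if some stable matching pairs them. A stable matching is \emph{isolated} if it has no couple in common with any other stable matching.

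A matching $\sigma$ is \emph{TU stable} if there are payoffs $\tilde u(i)$ and $\tilde v(j)$ such that $\tilde u(i)+\tilde v(j)\ge U(i,j)+V(i,j)$ for all $i,j$, with equality when $j=\sigma(i)$. Such a matching maximizes the sum of utilities.

We use three classical facts. For the first two see \citet{Knuth} or \citet[Section~1.3]{GI}. The third is due to \citet{VV}.
\begin{enumerate}
\item[(F1)] If $\sigma,\tau\in S(P)$, and $i,j$ are matched in $\sigma$ but not in $\tau$, then one of $i,j$ prefers $\sigma$ and the other prefers $\tau$.
\item[(F2)] If $\sigma,\tau\in S(P)$, giving each man the better of his two partners defines a stable matching $\sigma\vee\tau$.
\item[(F3)] The convex hull of the stable matchings is the set of bistochastic matrices $\pi$ such that $\pi_{ij}+\sum_{j'>_ij}\pi_{ij'}+\sum_{i'>_ji}\pi_{i'j}\ge1$ for all $i,j$.
\end{enumerate}

\subsection{Joint no-trade stability}

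\begin{defn}
A matching $\sigma$ is \emph{no-trade stable} for $(U,V)$ if
\begin{equation}\label{eq:NT}
U(i,j)+V(i,j)\le u_\sigma(i)+u_\sigma(j)\qquad\text{for all }i\in M,\ j\in W.
\end{equation}
A family $F\subseteq S(P)$ is \emph{jointly no-trade} if one representation of $P$ makes every member of $F$ no-trade stable.
\end{defn}

A no-trade stable matching is both NTU stable and TU stable. The question of Echenique and Galichon is whether $S(P)$ is always jointly no-trade.

\begin{ex}\label{ex:three}
Consider the following rankings, written from best to worst:
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_1:&w_1,w_2,w_3 & w_1:&m_3,m_2,m_1\\
m_2:&w_3,w_2,w_1 & w_2:&m_3,m_1,m_2\\
m_3:&w_3,w_2,w_1 & w_3:&m_1,m_3,m_2
\end{array}
\]
Describe a matching by the partners of $m_1,m_2,m_3$. The matchings
\[
\sigma_0=(w_1,w_2,w_3),\qquad \sigma_1=(w_2,w_1,w_3),\qquad \sigma_2=(w_3,w_1,w_2)
\]
are stable. Suppose that all three are no-trade stable. Then they have the same total utility. Hence the inequalities \eqref{eq:NT} for $\sigma_0$ and for $\sigma_1$ are tight on the couples of $\sigma_2$, and in particular on $(m_1,w_3)$. Since $w_3$ has the same partner in $\sigma_0$ and $\sigma_1$, man $m_1$ must be indifferent between $w_1$ and $w_2$. This is a contradiction.
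\end{ex}

\section{Characterization of no-trade families}

Fix a nonempty family $F\subseteq S(P)$. Two agents are \emph{$F$-partners} if some member of $F$ pairs them. Let $G(F)$ be the graph on $M\cup W$ that joins $F$-partners, and call its connected components \emph{blocks}.

\begin{defn}
The family $F$ is \emph{unanimous} if, for every block $C$ and all $\sigma,\tau\in F$, either $\sigma$ and $\tau$ coincide on $C$, or all the men of $C$ strictly prefer the same one of the two.
\end{defn}

When $F$ is unanimous, number the distinct restrictions of its members to $C$ as $0,1,\dots,k_C$, from the men's best to their worst. We call these numbers \emph{levels}, and write $\ell_C(\sigma)$ for the level of $\sigma$ on $C$. By (F1), the women of $C$ strictly prefer higher levels. A man has a different partner at each level, so $k_C+1$ is at most the number of men in $C$.

Let man $i$ and woman $j$ lie in different blocks $C$ and $D$. The pair $(i,j)$ is \emph{contested} if each prefers the other to at least one of his or her $F$-partners. In that case, let $\alpha_{ij}$ be the lowest level of $C$ at which $i$ prefers $j$ to his partner. Let $\beta_{ij}$ be the highest level of $D$ at which $j$ prefers $i$ to her partner.

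\begin{thm}\label{thm:char}
A nonempty family $F\subseteq S(P)$ is jointly no-trade if and only if
\begin{enumerate}
\item[(i)] $F$ is unanimous, and
\item[(ii)] there are numbers $t_C(0)<\dots<t_C(k_C)$, for each block $C$, such that
\begin{equation}\label{eq:system}
t_C(\ell_C(\sigma))-t_D(\ell_D(\sigma))<t_C(\alpha_{ij})-t_D(\beta_{ij})
\end{equation}
for every $\sigma\in F$ and every contested pair $(i,j)$, where $i\in C$ and $j\in D$.
\end{enumerate}
Given $P$, one can decide in time polynomial in $n$ whether $S(P)$ is jointly no-trade.
\end{thm}

The numbers in (ii) measure utility. When block $C$ moves from level $\ell-1$ to level $\ell$, each of its men loses $t_C(\ell)-t_C(\ell-1)$ and each of its women gains that amount.

Suppose, for instance, that all men rank the members of $F$ strictly and in the same order. Then all blocks have the same levels, stability gives $\alpha_{ij}>\beta_{ij}$, and $t_C(\ell)=\ell$ solves \eqref{eq:system}. The isolated matchings form such a family (see the proof of Theorem~\ref{thm:TU}), so we recover the theorem of Echenique and Galichon. We also obtain a converse to it, and a sharp count.

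\begin{cor}\label{cor:count}
(a) If $G(S(P))$ is connected, then $S(P)$ is jointly no-trade if and only if every stable matching is isolated.

(b) Under any representation of any strict profile, at most $3^{n/3}$ matchings are no-trade stable. The bound is attained whenever $3$ divides $n$.
\end{cor}

One might hope that (ii) follows from (i). The next result shows that it can instead express arbitrary linear restrictions. Inequalities between vectors are strict in every coordinate.

\begin{prop}\label{prop:universal}
Let $A$ be an integer matrix with $\nu$ columns, each row of which has a positive and a negative entry. There is a market with $O(\nu+\sum_{r,s}|A_{rs}|)$ agents in which $S(P)$ is unanimous, together with agents $i_s,j_s,j'_s$ for $1\le s\le\nu$, with the following property. As $(U,V)$ ranges over the representations that make all stable matchings no-trade stable, the vector
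\[
\big(U(i_s,j_s)-U(i_s,j'_s)\big)_{s=1}^{\nu}
\]
ranges over exactly the set $\{z\in\mathbb R^\nu: z>0,\ Az>0\}$.
\end{prop}

The assumption on rows excludes only inequalities that hold for all $z>0$ or for none. The system $z_1>z_2$, $z_2>z_1$ yields a market that satisfies (i) and violates (ii). The system $z_{s+1}>2z_s$, $1\le s<\nu$, yields markets where $S(P)$ is jointly no-trade, but only with utility differences whose ratios are exponential in $n$.

\section{NTU stability and transfers without isolation}

By Example~\ref{ex:three}, a result that covers all stable matchings in every market must relax no-trade stability. We may allow payments within couples, or we may make payments costly.

\subsection{Linking the NTU and TU models}

\begin{thm}\label{thm:TU}
Every profile $P$ has a representation under which every stable matching is TU stable and every isolated stable matching is no-trade stable.
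\end{thm}

So the rankings are always consistent with the hypothesis that all stable matchings maximize utilitarian welfare. The obstruction in Theorem~\ref{thm:char} concerns only the division of that welfare.

\subsection{The tax that prevents trade}

Let $0<\theta\le1$, and suppose that the recipient of a payment receives the fraction $\theta$ of it. The tax rate is then $1-\theta$.

\begin{defn}
A matching $\sigma$ is \emph{$\theta$-no-trade stable} if, whenever an agent $a$ of either side prefers $b$ to $\sigma(a)$,
\begin{equation}\label{eq:theta}
\theta\,\big(U_a(b)-u_\sigma(a)\big)\le u_\sigma(b)-U_b(a).
\end{equation}
A family is \emph{jointly $\theta$-no-trade} if one representation makes all its members $\theta$-no-trade stable.
\end{defn}

In words, the whole \emph{gain} $U_a(b)-u_\sigma(a)$, after tax, does not exceed the \emph{loss} $u_\sigma(b)-U_b(a)$. The condition becomes weaker as $\theta$ falls, and for $\theta=1$ it is no-trade stability.

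For $d\ge2$, let $\theta_d$ be the positive root of
\begin{equation}\label{eq:root}
\theta^2+(d-2)\theta=1.
\end{equation}
Thus $\theta_2=1$, $\theta_3=(\sqrt5-1)/2$ and $\theta_4=\sqrt2-1$.

\begin{thm}\label{thm:tax}
(a) Let $F\subseteq S(P)$, and suppose that each agent has at most $d$ $F$-partners, where $d\ge2$. Then $F$ is jointly $\theta$-no-trade for every $\theta<\theta_d$. If $d=2$, then $F$ is jointly no-trade.

(b) For every $d\ge3$ and every $\theta\in(\theta_d,1]$, there is a market in which each agent has exactly $d$ stable partners and $S(P)$ is not jointly $\theta$-no-trade.
\end{thm}

In particular, any two stable matchings are jointly no-trade. Example~\ref{ex:three} is therefore minimal, both in the number of matchings and in the number of agents.

The markets in part (b) are much larger than $d$, so the dependence on the size of the market needs a separate argument. Let $\theta^*(n)$ be the supremum of the $\theta\in(0,1]$ such that $S(P)$ is jointly $\theta$-no-trade in every market with $n$ men.

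\begin{thm}\label{thm:size}
For every $n\ge12$,
\[
\frac1{n-1}\le\theta^*(n)\le\frac1{\lfloor (n-4)/8\rfloor}.
\]
\end{thm}

Hence there are markets in which, whatever the representation, some stable matching is upset by a side payment even when all but a fraction $O(1/n)$ of the payment is lost. We do not determine the best constant in Theorem~\ref{thm:size}, nor whether Theorem~\ref{thm:tax}(a) holds at the endpoint $\theta=\theta_d$ when $d\ge3$.

\appendix

\section{Appendix: Proofs}

\subsection{Constructions used in the proofs}

\paragraph{Extending utilities.}
The following device comes from \citet{EG}. Suppose that each agent's utilities for his or her $F$-partners have been specified, in accordance with $P$. Take $\varepsilon>0$ smaller than every positive difference between these numbers, and $B$ such that $-B$ is below all of them.

Let $b$ be an agent on the opposite side from $a$ who is not an $F$-partner of $a$. If $a$ prefers $b$ to some $F$-partner, let $b'$ be the best such partner and choose
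\[
U_a(b')<U_a(b)<U_a(b')+\varepsilon.
\]
Otherwise choose $U_a(b)<-B$. Values in the same range are ordered according to $>_a$. The result is a representation of $P$, which we call an \emph{$(\varepsilon,B)$-extension}. Its values are bounded above independently of $B$.

\paragraph{Modules and links.}
We describe markets by ordered lists, in which $a$ lists $b$ if and only if $b$ lists $a$. Unlisted agents are ranked below listed ones, in any order. A matching made of listed pairs is thus stable if and only if no listed pair blocks it.

The agents are divided into \emph{modules}, each with equally many men and women. A listed pair whose members lie in different modules is a \emph{link}. We first give the lists inside each module and then insert the links. Agents inserted at the same place in a list are ordered arbitrarily.

\begin{lem}\label{lem:heights}
Suppose that each module has an integer height, that every link joins a man to a woman of lower height, and that some stable matching consists of listed pairs. Then every stable matching consists of listed pairs and contains no link.
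\end{lem}

\begin{proof}
If a stable matching contained an unlisted pair, both members of the pair would prefer the given stable matching, contrary to (F1). So in every stable matching each man's height is at least that of his partner. The heights of the men and of the women have the same sum, so equality holds in every couple.
\end{proof}

A \emph{cyclic module} has men and women indexed by $\mathbb Z_{k+1}$. For $0\le\ell\le k$, man $s$ and woman $s+\ell$ form a listed pair of level $\ell$. Men prefer lower levels and women prefer higher levels. The following fact is standard.

\begin{lem}\label{lem:cyclic}
The stable matchings of a cyclic module are the $k+1$ matchings in which all pairs have the same level.
\end{lem}

\begin{proof}
A pair blocking the matching of level $\ell$ would have a level both below and above $\ell$, so these matchings are stable. Conversely, let $\ell$ be the highest level used in a stable matching. Suppose that $\ell\ge1$ and that man $s$ is matched at level $\ell$. He prefers woman $s+\ell-1$, so she is matched at a level above $\ell-1$, hence at level $\ell$. Her partner is man $s-1$. By induction all men are matched at level $\ell$.
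\end{proof}

\paragraph{Positions and $k$-links.}
In the proofs of Theorems~\ref{thm:tax}(b) and~\ref{thm:size}, certain agents have partners in their own module numbered $0,1,\dots,L$, from better to worse. In the matchings that we construct, such an agent always has one of these partners, whose number is the agent's \emph{position}. Given a representation, let $g_k(a)>0$ be the utility that $a$ loses in going from position $k-1$ to position $k$, and put
\[
R(a)=g_2(a)+\dots+g_L(a).
\]
A \emph{$k$-link from $a$ to $b$}, where $1\le k\le L$, is formed as follows. Agent $a$ inserts $b$ between positions $0$ and $1$, and $b$ inserts $a$ between positions $k-1$ and $k$. The link blocks exactly when the position of $a$ is at least $1$ and that of $b$ is at least $k$. In particular, it does not block if either member is at position $0$.

\begin{lem}\label{lem:link}
Suppose that there is a $k$-link from $a$ to $b$, and that some $\theta$-no-trade stable matching has $a$ at position $L$ and $b$ at position $k-1$. Then $g_k(b)>\theta R(a)$.
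\end{lem}

\begin{proof}
In that matching $a$ prefers $b$ to his or her partner. The gain in \eqref{eq:theta} exceeds $R(a)$, and the loss is less than $g_k(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\emph{Necessity.} Let $(U,V)$ make all members of $F$ no-trade stable. We start with the usual argument that core payoffs of an assignment game support every optimal matching \citep{SS}. For $\sigma,\tau\in F$, sum \eqref{eq:NT} over the couples of $\tau$. This gives $\sum_a u_\tau(a)\le\sum_a u_\sigma(a)$. By symmetry there is equality, so each inequality in the sum is tight. Hence
\[
u_\sigma(i)+u_\sigma(j)=U(i,j)+V(i,j)
\]
for every edge $(i,j)$ of $G(F)$ and every $\sigma\in F$. It follows that
\[
u_\sigma(i)-u_\tau(i)=u_\tau(j)-u_\sigma(j)
\]
on every edge. By connectedness, this number is the same for all men $i$ and all women $j$ of a block. Since preferences are strict, $F$ is unanimous.

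Fix one man in each block $C$, and let $-t_C(\ell)$ be his utility at level $\ell$. Then $t_C$ is strictly increasing. There are constants $\gamma_a$ such that, for all $\sigma\in F$, all men $i\in C$ and all women $j\in D$,
\begin{equation}\label{eq:form}
u_\sigma(i)=\gamma_i-t_C(\ell_C(\sigma)),\qquad
u_\sigma(j)=\gamma_j+t_D(\ell_D(\sigma)).
\end{equation}
If $(i,j)$ is contested, then $U(i,j)>\gamma_i-t_C(\alpha_{ij})$ and $V(i,j)>\gamma_j+t_D(\beta_{ij})$. Adding these inequalities and using \eqref{eq:NT} gives \eqref{eq:system}.

\medskip
\emph{Sufficiency.} Define utilities for $F$-partners by \eqref{eq:form} with all $\gamma_a=0$, and take an $(\varepsilon,B)$-extension. Fix $\sigma\in F$, a man $i\in C$ and a woman $j\in D$.

If $i$ and $j$ are $F$-partners, then $C=D$ and both sides of \eqref{eq:NT} are zero. If one of them ranks the other below all of his or her $F$-partners, then \eqref{eq:NT} holds for large $B$.

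In the remaining case, each prefers the other to some $F$-partner. Define $\alpha_{ij}$ and $\beta_{ij}$ as for a contested pair, even if $C=D$. Then
\[
U(i,j)+V(i,j)<-t_C(\alpha_{ij})+t_D(\beta_{ij})+2\varepsilon.
\]
If $C\ne D$, the strict inequality \eqref{eq:system} gives \eqref{eq:NT} for small $\varepsilon$. If $C=D$, then $\alpha_{ij}>\beta_{ij}$, since otherwise $(i,j)$ would block a member of $F$ with level $\alpha_{ij}$ on $C$. So for small $\varepsilon$ the displayed bound is negative, while $u_\sigma(i)+u_\sigma(j)=0$. There are finitely many inequalities, so one choice of $\varepsilon$ and $B$ serves for all.

\medskip
\emph{Computation.} Let $F=S(P)$. By (F3), two pairs $(i,j)$ and $(i',j')$ occur together in a stable matching if and only if the maximum of $\pi_{ij}+\pi_{i'j'}$ over the polytope is $2$. Linear programming therefore gives, in polynomial time, all the sets
\[
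Q_{ii'}=\{(\sigma(i),\sigma(i')):\sigma\in S(P)\},\qquad i,i'\in M.
\]
These determine $G(F)$. Unanimity holds if and only if, for any two men $i,i'$ in the same block, $Q_{ii'}$ is the graph of a preference-preserving bijection between their stable partners.

Under unanimity, the level of a block is determined by the partner of any one of its men. So the sets $Q_{ii'}$ also give all the pairs $(\ell_C(\sigma),\ell_D(\sigma))$ that occur. Condition (ii) is then an explicit system with at most $n$ unknowns and $O(n^4)$ inequalities. It is homogeneous, so we may require each strict inequality to hold with slack at least $1$. This is a linear feasibility problem of polynomial size. \qed

\subsection{Proof of Corollary~\ref{cor:count}}

(a) With a single block, unanimity implies that distinct stable matchings have no common couple. The converse is the theorem of Echenique and Galichon, which is contained in Theorem~\ref{thm:TU}.

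(b) Let $F$ be the set of no-trade stable matchings, which we may assume nonempty, and let $n_C$ be the number of men in block $C$. By Theorem~\ref{thm:char}, $F$ is unanimous. A member of $F$ is determined by its levels, and $k\le3^{k/3}$ for every positive integer $k$. Hence
\[
|F|\le\prod_C(k_C+1)\le\prod_C n_C\le3^{n/3}.
\]
For equality, take $n/3$ cyclic modules with three men each and no links. By Lemmas~\ref{lem:heights} and~\ref{lem:cyclic} there are $3^{n/3}$ stable matchings. They form a unanimous family with no contested pair, so Theorem~\ref{thm:char} applies. \qed

\subsection{Proof of Proposition~\ref{prop:universal}}

All modules in this proof are cyclic. \emph{Upper} modules have height $1$. \emph{Lower} modules have height $0$ and levels $0,1,2$.

\paragraph{Ties.}
Let $C$ be an upper module with levels $0,\dots,k$, and let $1\le p\le q\le k$. To \emph{tie} a lower module $D$ to $C$ at $(p,q)$, we add two links between a man of $C$ and two different women of $D$. Their parameters are $(\alpha,\beta)=(p,0)$ and $(\alpha,\beta)=(q,1)$. In each link the man inserts the woman between his partners of levels $\alpha-1$ and $\alpha$, and she inserts him between her partners of levels $\beta+1$ and $\beta$. The link blocks exactly when $\ell_C\ge\alpha$ and $\ell_D\le\beta$. Any two modules will be tied at most once.

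No link blocks if its upper module is at level $0$ or its lower module is at level $2$. By Lemmas~\ref{lem:heights} and~\ref{lem:cyclic}, the stable matchings are exactly the choices of levels that no link blocks, and every level of every module occurs. So the blocks are the modules, $S(P)$ is unanimous, and the contested pairs are the links.

Suppose that $D$ is tied to $C$ at $(p,q)$. We can put all other upper modules at level $0$ and all other lower modules at level $2$. Hence the pairs $(\ell_C,\ell_D)$ that occur are exactly
\[
(\ell,0)\text{ with }\ell\le p-1,\qquad
(\ell,1)\text{ with }\ell\le q-1,\qquad
(\ell,2)\text{ with }\ell\le k.
\]
Normalize $t_D$ to $(0,y,y+Y)$, with $y,Y>0$. The inequalities \eqref{eq:system} for the two links read
\[
\max\{t_C(p-1),\ t_C(q-1)-y,\ t_C(k)-y-Y\}<\min\{t_C(p),\ t_C(q)-y\}.
\]
Call $c_\ell=t_C(\ell)-t_C(\ell-1)$, for $1\le\ell\le k$, the \emph{gaps} of $C$. The inequalities imply
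\begin{equation}\label{eq:sandwich}
\sum_{p<\ell<q}c_\ell<y<\sum_{p\le\ell\le q}c_\ell.
\end{equation}
Conversely, \eqref{eq:sandwich} implies them once $Y$ is large.

\paragraph{Comparisons.}
A gap is \emph{interior} if it is neither the first nor the last of its module. Let $I$ and $I'$ be nonempty intervals of interior gaps in different upper modules $C$ and $C'$, and write $c(\cdot)$ for a sum of gaps. Let $I^+$ be $I$ with one gap added at each end, and let $I'^-$ be $I'$ with its end gaps removed.

To \emph{compare $I$ with $I'$}, we add a new lower module. We tie it to $C$ at $(\min I-1,\max I+1)$ and to $C'$ at $(\min I',\max I')$. By \eqref{eq:sandwich}, the inequalities for this module can be satisfied if and only if the open intervals $(c(I),c(I^+))$ and $(c(I'^-),c(I'))$ meet. Equivalently,
\begin{equation}\label{eq:compare}
c(I)<c(I')\qquad\text{and}\qquad c(I'^-)<c(I^+).
\end{equation}
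The second inequality is automatic when $I'$ is a single gap.

\paragraph{The market.}
For each column $s$, take an upper module $Z_s$ with exactly one interior gap, denoted $z_s$. Let $i_s$ be one of its men, and let $j_s,j'_s$ be his partners of levels $1$ and $2$. For each row $r$, take two upper modules $E_r$ and $E'_r$, whose interior gaps are labelled by columns. The label $s$ appears $\max(-A_{rs},0)$ times in $E_r$ and $\max(A_{rs},0)$ times in $E'_r$. Make the following comparisons:
\begin{itemize}
\item $z_s$ with each gap labelled $s$ in each $E_r$;
\item each gap labelled $s$ in each $E'_r$ with $z_s$;
\item the whole interior of $E_r$ with the whole interior of $E'_r$, for each $r$.
\end{itemize}
The number of agents is as claimed. By \eqref{eq:compare}, every solution of (ii) has $z>0$ and
\[
\sum_s\max(-A_{rs},0)\,z_s<\sum_s\max(A_{rs},0)\,z_s\qquad\text{for all }r,
\]
that is, $Az>0$.

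Conversely, let $z>0$ satisfy $Az>0$. Choose the gaps labelled $s$ slightly above $z_s$ in each $E_r$, and slightly below $z_s$ in each $E'_r$. The first inequality of \eqref{eq:compare} then holds for every comparison. The second is automatic for the first two kinds of comparison. For the third kind it holds once the first gap of $E_r$ is large. So $z$ extends to a solution of (ii).

Finally, the proof of Theorem~\ref{thm:char} passes from representations to solutions of (ii), and back, through \eqref{eq:form}. In both directions $z_s=U(i_s,j_s)-U(i_s,j'_s)$. \qed

\subsection{Proof of Theorem~\ref{thm:TU}}

We use a symmetric version of the counting utilities of \citet{EG}. Let $K=|S(P)|$. Let $e_a(b)$ be the number of stable matchings that pair $a$ with $b$, and put
\[
N_a(b)=|\{\sigma\in S(P):b>_a\sigma(a)\}|+\tfrac12e_a(b).
\]
By stability, each $\sigma\in S(P)$ contributes at most $1$ to $N_i(j)+N_j(i)$. By (F1), it contributes exactly $1$ if $i$ and $j$ are stable partners. (This equality is a case of the complementary slackness property in \citet{RRV}.) Also, if $b>_ab'$, then
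\[
N_a(b)\ge N_a(b')+\tfrac12\big(e_a(b)+e_a(b')\big).
\]

Let $r_a(b)\in\{1,\dots,n\}$ be the rank of $b$ for $a$, with $1$ the best. Put $U_a(b)=N_a(b)$ if $a$ and $b$ are stable partners, and $U_a(b)=N_a(b)-r_a(b)/(4n)$ otherwise. To see that this represents $P$, let $b>_ab'$. If one of them is a stable partner of $a$, then $N_a(b)-N_a(b')\ge1/2$, while the corrections lie in $[0,1/4]$. If neither is, then $N_a(b)\ge N_a(b')$ and the corrections break any tie correctly.

We have $U(i,j)+V(i,j)\le K$, with equality for stable partners. So the payoffs $\tilde u\equiv\tilde v\equiv K/2$ make every stable matching TU stable.

Now let $\sigma$ be isolated and let $\tau\ne\sigma$ be stable. If some man prefers $\sigma$ to $\tau$, then $\sigma\vee\tau$ shares a couple with $\sigma$, and so equals $\sigma$. All men then prefer $\sigma$ to $\tau$, strictly by isolation. Consequently $u_\sigma(i)$ has the same value $c$ for all men. Each couple of $\sigma$ has total utility $K$, so $u_\sigma(j)=K-c$ for all women. This gives \eqref{eq:NT}. \qed

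\subsection{Proof of Theorem~\ref{thm:tax}(a)}

Give each agent utilities for his or her $F$-partners such that consecutive partners differ by $1$, except that the two worst differ by $1+\theta_d$. Take an $(\varepsilon,B)$-extension.

Let $\sigma\in F$, and suppose that $a$ prefers $b$ to $\sigma(a)$. By stability, $b$ prefers $\sigma(b)$ to $a$. If $b$ ranks $a$ strictly below all $F$-partners of $b$, then \eqref{eq:theta} holds for large $B$. Otherwise there is $\tau\in F$ with $a\ge_b\tau(b)$, and stability gives $\tau(a)\ge_ab$. Two cases remain.

\emph{Case 1: $b$ is the best $F$-partner of $a$.} In any member of $F$ that does not pair them, $a$ prefers $b$ to his or her partner, so $b$ has a partner better than $a$. Thus $a$ is the worst $F$-partner of $b$, and the loss is at least $1+\theta_d$. The gain is at most $d-1+\theta_d$. By \eqref{eq:root},
\[
\theta_d(d-1+\theta_d)=1+\theta_d,
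\]
so \eqref{eq:theta} holds for all $\theta\le\theta_d$.

\emph{Case 2: $a$ ranks $b$ below his or her best $F$-partner.} The loss is at least $1-\varepsilon$. The gain is at most $\varepsilon$ plus the utility difference between the second best and the worst $F$-partners of $a$. This difference is at most $d-2+\theta_d=1/\theta_d$. If $\theta<\theta_d$, then $\theta(1/\theta_d+\varepsilon)\le1-\varepsilon$ for small $\varepsilon$, as required. If $d=2$ the difference is zero, and \eqref{eq:theta} holds with $\theta=1$ when $\varepsilon\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:tax}(b)}

Put $q=d-2\ge1$ and $\lambda=q\theta+\theta^2$. Since $\theta>\theta_d$, we have $\lambda>1$. Choose an integer $T\ge1$ such that
\begin{equation}\label{eq:T}
\theta\left(\frac{\lambda^T}{4T+2}\right)^2>1.
\end{equation}

\paragraph{The module.}
Its men and its women are both indexed by $(x,y,s)\in\{0,1\}^2\times\mathbb Z_q$. We call $(x,y)$ the agent's \emph{cell}. Each listed pair has a \emph{date}. Man $(x,y,s)$ lists the women
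\[
\begin{array}{ll}
(x,1-y,s)&\text{with date }0,\\
(x,y,s+\ell)&\text{with date }\ell,\text{ for }1\le\ell\le q,\\
(1-x,y,s)&\text{with date }q+1.
\end{array}
\]
Each agent has $d$ distinct listed partners, one for each date. Men prefer earlier dates and women prefer later ones. Positions run from $0$ to $L=q+1$. Date $\ell$ is position $\ell$ for a man and position $q+1-\ell$ for a woman.

A \emph{state} is a map $\delta$ from cells to dates such that, for all $x$ and $y$,
\[
\delta(x,0)=0\iff\delta(x,1)=0,\qquad
\delta(0,y)=q+1\iff\delta(1,y)=q+1.
\]
These conditions ensure that we obtain a matching of the module by giving each agent the partner whose date is the value of $\delta$ on that agent's cell. Every constant map is a state.

No listed pair inside the module blocks a state. A pair of date $0$ is the worst for its woman, and a pair of date $q+1$ is the worst for its man. A pair of any other date $\ell$ lies in one cell, where blocking would require both $\delta>\ell$ and $\delta<\ell$.

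\paragraph{The market.}
Let $J=4q^2$. Enumerate the $J$ couples $(b,k)$ in which $b$ is a man of the module and $1\le k\le q$. Do the same for women. At each height $h\in\{-2T,\dots,2T\}$ place $2J$ copies of the module, indexed by $\mathbb Z_{2J}$.

Between a copy $Y$ at height $h$ and a copy $X$ at height $h-1$ we put exactly one link. Let $r\in\{1,\dots,2J\}$ be the index of $Y$ minus that of $X$, modulo $2J$.
\begin{itemize}
\item If $r\le J$, let $(b,k)$ be the $r$th couple for men. Add a $k$-link from an arbitrary woman of $X$ to man $b$ of $Y$.
\item If $r>J$, let $(b,k)$ be the $(r-J)$th couple for women. Add a $k$-link from an arbitrary man of $Y$ to woman $b$ of $X$.
\end{itemize}
Thus, for each $k\le q$, every man at height $h>-2T$ receives a $k$-link from a woman at height $h-1$. Likewise, every woman at height $h<2T$ receives a $k$-link from a man at height $h+1$.

The constant state $0$ puts all men of a copy at position $0$, and the constant state $q+1$ does the same for the women. This gives two kinds of stable matching.
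\begin{enumerate}
\item[(S1)] Fix a height $h$. Put all higher copies in the constant state $0$ and all lower copies in the constant state $q+1$. No link blocks, whatever the states at height $h$.
\item[(S2)] Fix $Y$ at height $h$ and $X$ at height $h-1$. Put all other copies of height at least $h$ in the constant state $0$, and all other copies of height at most $h-1$ in the constant state $q+1$. Any states of $X$ and $Y$ that their one link does not block give a stable matching.
\end{enumerate}
By (S1) and Lemma~\ref{lem:heights}, each agent has exactly $d$ stable partners.

\paragraph{The inequalities.}
Suppose that some representation makes all stable matchings $\theta$-no-trade stable. Let $\mu_h$ and $\omega_h$ be the minimum of $R$ over the men and over the women of height $h$, respectively. These numbers are positive.

Consider a $k$-link from $a$ to $b$. Using constant states in (S2), we can put $a$ at position $q+1$ and $b$ at position $k-1$. By Lemma~\ref{lem:link}, for $1\le k\le q$,
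\begin{equation}\label{eq:early}
\begin{aligned}
g_k(b)&\ge\theta\,\omega_{h-1}&&\text{if $b$ is a man of height $h>-2T$},\\
g_k(b)&\ge\theta\,\mu_{h+1}&&\text{if $b$ is a woman of height $h<2T$}.
\end{aligned}
\end{equation}

To bound $g_{q+1}(b)$, let $a$ be the partner of $b$ at position $q+1$. Then $b$ is the partner of $a$ at position $0$. Let $(x,y)$ be the cell of $b$. If $b$ is a man, take the state with $\delta(x,\cdot)=q$ and $\delta(1-x,\cdot)=0$. If $b$ is a woman, take the state with $\delta(\cdot,y)=1$ and $\delta(\cdot,1-y)=q+1$. In both cases $b$ is at position $q$ and $a$ is at position $q+1$. By (S1) the state is part of a stable matching, so \eqref{eq:theta} gives
\begin{equation}\label{eq:last}
g_{q+1}(b)\ge\theta\big(g_1(a)+R(a)\big).
\end{equation}

Add \eqref{eq:early} for $k=2,\dots,q$ to \eqref{eq:last}, and bound $g_1(a)$ by \eqref{eq:early}. For $|h|<2T$ we obtain
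\begin{align*}
\mu_h&\ge(q-1)\theta\,\omega_{h-1}+\theta\,\omega_h+\theta^2\mu_{h+1},\\
\omega_h&\ge(q-1)\theta\,\mu_{h+1}+\theta\,\mu_h+\theta^2\omega_{h-1}.
\end{align*}
Put $z_h=\min(\mu_h,\omega_{-h})>0$. The first inequality at $h$ and the second at $-h$ give
\begin{equation}\label{eq:rec}
z_h\ge(q-1)\theta\,z_{1-h}+\theta\,z_{-h}+\theta^2z_{h+1}\qquad(|h|<2T).
\end{equation}

\paragraph{The contradiction.}
The coefficients in \eqref{eq:rec} are nonnegative and sum to $\lambda$. Each of the maps $h\mapsto1-h$, $h\mapsto-h$ and $h\mapsto h+1$ increases $|h|$ by at most $1$. So we can iterate \eqref{eq:rec} $T$ times from any $h$ with $|h|\le T$. This gives
\[
z_h\ge\sum_\varphi c_\varphi\,z_{\varphi(h)}\qquad(|h|\le T),
\]
where $\varphi$ ranges over the $4T+2$ maps $\varphi(h)=e\pm h$ with $e\in\mathbb Z$ and $|e|\le T$. The coefficients $c_\varphi\ge0$ do not depend on $h$, and their sum is $\lambda^T$. Choose $\varphi$ whose coefficient $c$ is at least $\lambda^T/(4T+2)$.

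If $\varphi(h)=e-h$, then $z_0\ge cz_e\ge c^2z_0$. If $\varphi(h)=e+h$, we also use $z_e\ge\theta z_{-e}$, which follows from \eqref{eq:rec}, and get
\[
z_0\ge cz_e\ge c\theta z_{-e}\ge c^2\theta z_0.
\]
In both cases $\theta c^2\le1$, contrary to \eqref{eq:T}. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

By \eqref{eq:root}, $\theta_n=1/(n-2+\theta_n)>1/(n-1)$. The lower bound follows from Theorem~\ref{thm:tax}(a) with $d=n$.

For the upper bound, put $m=\lfloor(n-4)/8\rfloor\ge1$. We construct a market with $8m+4$ men. It can be enlarged to $n$ men by adding couples who list only each other.

\paragraph{The module.}
One side consists of \emph{leaders} $p_1,\dots,p_m$ and \emph{followers} $f_1,\dots,f_{m+1}$. The agents of the other side are called \emph{seats}, and are numbered $1,\dots,2m+1$. All pairs from opposite sides of the module are listed. Leaders prefer seats with lower numbers, and followers prefer seats with higher numbers. Seat $r$ assigns the score $k-\frac12$ to $p_k$ and the score $r-l$ to $f_l$, and prefers lower scores.

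A \emph{state} is an integer vector with $0\le x_1\le\dots\le x_m\le m+1$. It gives seat $k+x_k$ to $p_k$, and gives the remaining seats, in increasing order, to $f_1,\dots,f_{m+1}$. The position of $p_k$ is $x_k$, so $L=m+1$.

We check that no pair inside the module blocks a state. Let $h_r$ be the number of leaders whose seats have numbers below $r$. The occupant of seat $r$ has score $h_r+\frac12$ if a leader, and $h_r$ if a follower.
\begin{itemize}
\item Suppose that $p_k$ prefers seat $r$. Then at most $k-1$ leaders occupy seats $1,\dots,r$. So the occupant's score is at most $k-1<k-\frac12$.
\item Suppose that $f_l$ prefers seat $r$. Then at least $l$ followers occupy seats $1,\dots,r-1$, and $h_r\le r-1-l$. So the occupant's score is less than $r-l$.
\end{itemize}
In both cases the seat prefers its occupant.

\paragraph{The market.}
Take four copies of the module, indexed by $c\in\mathbb Z_4$. The leaders and followers are men when $c$ is even and women when $c$ is odd. Write $p^c_k$ for leader $k$ of copy $c$. For each $c$ and each $k\in\{1,\dots,m\}$, add a $(k+1)$-link from $p^c_k$ to every leader of copy $c+1$. These links involve distinct pairs, each consisting of a man and a woman.

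Fix $c$ and $k$, and choose states as follows. In copy $c$, let $x_{k'}=0$ for $k'<k$ and $x_{k'}=m+1$ for $k'\ge k$. In copy $c+1$, put every leader at position $k$. In the other two copies, put every leader at position $0$.

A link from $p^c_{k'}$ with $k'\ge k$ does not block, because its recipient is at position $k<k'+1$. Every other link has a member at position $0$. The matching is therefore stable.

Suppose that some representation makes all stable matchings $\theta$-no-trade stable. Lemma~\ref{lem:link}, applied to the matching just described, gives $g_{k+1}(b)>\theta R(p^c_k)$ for every leader $b$ of copy $c+1$. Summing over $k$,
\[
R(b)>\theta\sum_{k=1}^mR(p^c_k).
\]
Choose $b$ to minimize $R$ over all $4m$ leaders. Then $R(b)>\theta mR(b)$, so $\theta<1/m$. Hence $\theta^*(n)\le1/m$. \qed

\end{document}
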